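\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\rnd}[2]{\lfloor #1\rceil_{#2}}

\begin{document}

\begin{abstract}
A symbolic model replaces a differential equation by a countable transition system, to which the methods of computer science apply. Pola, Girard and Tabuada proved that an incrementally globally asymptotically stable control system, sampled in time, is approximately bisimilar to such a model whenever the sampling time and two quantization parameters satisfy an explicit inequality. Their proof treats the two directions of the bisimulation separately. In this paper we prove the same theorem, for the same model and under the same inequality, from a single estimate. The idea is to index the successors of a symbolic state by the inputs of the control system rather than by the labels of the model. The argument also gives their theorem on incrementally input--to--state stable digital systems with a rectangular input set, and it shows that the input quantization can be deleted from the first inequality when it equals the state quantization. An example shows that this inequality cannot be weakened in general.
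\end{abstract}

\title[A one--estimate proof of approximate bisimilarity]{A one--estimate proof of approximate bisimilarity\\ for incrementally stable control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Bisimulation \cite{Milner,Park} expresses that each of two transition systems can match every move of the other. In its approximate form, due to Girard and Pappas \cite{GP07}, matched states need only have nearby outputs. Pola, Girard and Tabuada \cite[Theorem 4.1]{PGT08} combined this notion with incremental stability \cite{Angeli}. From a control system, a sampling time $\tau$, a state quantization $\eta$ and an input quantization $\mu$, they built a countable model. They showed that it is bisimilar with precision $\varepsilon$ to the sampled system, provided that the system is incrementally globally asymptotically stable with comparison function $\beta$ and that
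\[
\beta(\varepsilon,\tau)+\mu+\eta/2\leq\varepsilon .
\]

The earlier arguments that bear on this theorem fall into three groups:
\begin{itemize}
\item[(i)] \textbf{Two simulations}: each direction of the bisimulation is checked separately. This is the method of \cite{PGT08}, and of the extensions to switched systems \cite{GPT10} and to systems with disturbances \cite{BPD12};
\item[(ii)] \textbf{Deterministic models}: if both systems are deterministic and enable the same labels, the two directions coincide. Girard \cite{Girard13} uses this for switched systems, and \cite{CSGAM25} for systems without inputs;
\item[(iii)] \textbf{Set--valued dynamics}: sets are approximated by lattice sets in the Hausdorff sense in \cite{PT09}, and shadowing for contractive set--valued maps is studied in \cite{PR08}.
\end{itemize}
Section \ref{sec:disc} compares our argument with each of them.

The shortest proofs we know are those of the second group. They do not cover the model of \cite{PGT08}, which is nondeterministic and enables at each state only a selection of the inputs. Both obstacles disappear if one runs the construction of the model on one input at a time. Each input then yields a nonempty set of symbolic successors, and together these sets contain every successor, because the construction commutes with unions. \emph{A single estimate on these sets proves both directions of the bisimulation, and hence the theorem of \cite{PGT08} with its hypotheses, model and constants unchanged.} No lemma or outside result is needed.

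The original proof is already elementary, and we keep its relation and its error terms. What we remove is the construction of a matching transition in one direction and the whole second argument in the other.

\section{Control systems and incremental stability}

\subsection{Notations}
We write $\R^{+}$ and $\R^{+}_{0}$ for the positive and the nonnegative reals, $\Vert\cdot\Vert$ for the infinity norm of a vector, $\Vert\cdot\Vert_{\infty}$ for the essential supremum norm of a signal, and $\mathcal{B}_{\varepsilon}(x)$ for the closed ball of radius $\varepsilon$ about $x$. For $A\subseteq\R^{n}$ and $\lambda\in\R^{+}$, let $[A]_{\lambda}:=A\cap\lambda\Z^{n}$. The \emph{rounding} of $A$ is
\[
\rnd{A}{\lambda}:=\{y\in\lambda\Z^{n} : \Vert y-a\Vert\leq\lambda/2\text{ for some }a\in A\},
\]
and $\rnd{a}{\lambda}$ stands for $\rnd{\{a\}}{\lambda}$. Rounding each coordinate to a nearest multiple of $\lambda$ shows that $\rnd{a}{\lambda}$ is never empty. It has several elements when there are ties.

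The class $\mathcal{K}_{\infty}$ consists of the increasing homeomorphisms of $\R^{+}_{0}$. A continuous function $\beta:\R^{+}_{0}\times\R^{+}_{0}\to\R^{+}_{0}$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}_{\infty}$ in its first argument and decreases to $0$ in its second.

\subsection{Control systems}
A \emph{control system} $\Sigma=(\R^{n},U,\mathcal{U},f)$ is an equation $\dot{\mathbf{x}}=f(\mathbf{x},\mathbf{u})$ with inputs $\mathbf{u}\in\mathcal{U}$. Here $U\subseteq\R^{m}$, and $\mathcal{U}$ is a set of measurable, locally essentially bounded, $U$--valued signals defined on open intervals containing $0$. The map $f:\R^{n}\times U\to\R^{n}$ is continuous, and it is Lipschitz in the state on compact sets, uniformly in the input. Solutions are then unique, and $\mathbf{x}(t,x,\mathbf{u})$ denotes the value at time $t$ of the solution that starts at $x$. The system is \emph{forward complete} if its solutions exist for all positive times.

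\subsection{Stability notions}
\begin{definition}[\cite{Angeli}]
A forward complete control system is \emph{incrementally globally asymptotically stable} ($\delta$--GAS) if, for some $\beta\in\mathcal{KL}$,
\begin{equation}\label{GAS}
\Vert\mathbf{x}(t,x,\mathbf{u})-\mathbf{x}(t,y,\mathbf{u})\Vert\leq\beta(\Vert x-y\Vert,t).
\end{equation}
It is \emph{incrementally input--to--state stable} ($\delta$--ISS) if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_{\infty}$,
\begin{equation}\label{ISS}
\Vert\mathbf{x}(t,x,\mathbf{u})-\mathbf{x}(t,y,\mathbf{v})\Vert\leq\beta(\Vert x-y\Vert,t)+\gamma(\Vert\mathbf{u}-\mathbf{v}\Vert_{\infty}).
\end{equation}
Both inequalities are required for all $t\in\R^{+}_{0}$, $x,y\in\R^{n}$ and $\mathbf{u},\mathbf{v}\in\mathcal{U}$.
\end{definition}

\section{Approximate bisimulation}

A \emph{transition system} $T=(Q,L,\to)$ has a set of states $Q$, a set of labels $L$ and a set of transitions $q\xrightarrow{l}p$ with $q,p\in Q$ and $l\in L$. It is \emph{countable}, or \emph{finite}, if both $Q$ and $L$ are. The set of \emph{successors} of $q$ is
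\[
\Post(q):=\{p\in Q : q\xrightarrow{l}p\text{ for some }l\in L\}.
\]
In the theorems of \cite{PGT08}, states are points of $\R^{n}$, the output of a state is the state itself, and outputs are compared in the infinity norm. We therefore take $Q\subseteq\R^{n}$ and leave outputs out of the notation. The equivalence used there reads as follows.

\begin{definition}[\cite{GP07,PGT08}]\label{def:bisim}
Let $T_{1}$ and $T_{2}$ be transition systems and let $\varepsilon\in\R^{+}_{0}$. A relation $R\subseteq Q_{1}\times Q_{2}$ is an \emph{$\varepsilon$--approximate bisimulation} if, whenever $(x,q)\in R$:
\begin{itemize}
\item[(i)] $\Vert x-q\Vert\leq\varepsilon$;
\item[(ii)] each $y\in\Post_{1}(x)$ is related to some $p\in\Post_{2}(q)$;
\item[(iii)] each $p\in\Post_{2}(q)$ is related to some $y\in\Post_{1}(x)$.
\end{itemize}
The systems are \emph{$\varepsilon$--bisimilar} if there is such an $R$ in which every state of either system occurs.
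\end{definition}

As in \cite{PGT08}, matched transitions may carry different labels.

\section{Approximately bisimilar symbolic models}\label{sec:main}

We first recall the two systems compared in \cite[Section 4]{PGT08}. Fix a control system $\Sigma$ and $\tau,\eta,\mu\in\R^{+}$. Let $L_{1}$ be the set of inputs $l\in\mathcal{U}$ for which
\[
\varphi_{x}(l):=\mathbf{x}(\tau,x,l)
\]
is defined for every $x\in\R^{n}$. The sampled system $T_{\tau}(\Sigma)$ has states $Q_{1}=\R^{n}$, labels $L_{1}$ and transitions $x\xrightarrow{l}\varphi_{x}(l)$.

For $q\in[\R^{n}]_{\eta}$, round the reachable set $\varphi_{q}(L_{1})$ and choose any map
\begin{equation}\label{psi}
\psi_{q}:\rnd{\varphi_{q}(L_{1})}{\mu}\to L_{1}
\quad\text{with}\quad
\Vert\varphi_{q}(\psi_{q}(y))-y\Vert\leq\mu/2\ \text{ for all }y.
\end{equation}
Such a map exists by the definition of rounding. Let $L_{2}(q)$ be its image. The symbolic model $T_{\tau,\eta,\mu}(\Sigma)$ has:
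\begin{itemize}
\item states $Q_{2}=[\R^{n}]_{\eta}$;
\item labels $L_{2}=\bigcup_{q\in Q_{2}}L_{2}(q)$;
\item transitions $q\xrightarrow{l}p$ for $l\in L_{2}(q)$ and $p\in\rnd{\varphi_{q}(l)}{\eta}$.
\end{itemize}
This model is countable, and by definition
\begin{equation}\label{post}
\Post_{2}(q)=\big\lfloor(\varphi_{q}\circ\psi_{q})\big(\rnd{\varphi_{q}(L_{1})}{\mu}\big)\big\rceil_{\eta}.
\end{equation}

\begin{theorem}[{\cite[Theorem 4.1]{PGT08}}]\label{th:main}
Let $\Sigma$ be $\delta$--GAS, and let $\varepsilon,\tau,\eta,\mu\in\R^{+}$ satisfy
\begin{equation}\label{cond}
\beta(\varepsilon,\tau)+\mu+\eta/2\leq\varepsilon .
\end{equation}
Then $T_{\tau}(\Sigma)$ and $T_{\tau,\eta,\mu}(\Sigma)$ are $\varepsilon$--bisimilar, for every choice of the maps $\psi_{q}$.
\end{theorem}

Every precision $\varepsilon$ is attainable: take $\tau$ so large that $\beta(\varepsilon,\tau)<\varepsilon$, and then take $\eta$ and $\mu$ small.

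\begin{proof}
Let $R=\{(x,q)\in Q_{1}\times Q_{2}:\Vert x-q\Vert\leq\varepsilon\}$. It satisfies (i), and every state occurs in it because $Q_{2}\subseteq Q_{1}$ and $\eta/2\leq\varepsilon$. Fix $(x,q)\in R$, and replace $L_{1}$ in (\ref{post}) by a single input $l\in L_{1}$:
\[
S(l):=\big\lfloor(\varphi_{q}\circ\psi_{q})\big(\rnd{\varphi_{q}(l)}{\mu}\big)\big\rceil_{\eta}.
\]
Roundings and images preserve nonemptiness and unions, so the sets $S(l)$ are nonempty and their union is $\Post_{2}(q)$. The three operations applied to $\varphi_{q}(l)$ move a point by at most $\mu/2$, $\mu/2$ and $\eta/2$. Hence, by (\ref{GAS}) and (\ref{cond}), every $p\in S(l)$ satisfies
\[
\Vert\varphi_{x}(l)-p\Vert\leq\Vert\varphi_{x}(l)-\varphi_{q}(l)\Vert+\mu+\eta/2\leq\beta(\varepsilon,\tau)+\mu+\eta/2\leq\varepsilon .
\]
Thus $R$ contains all the pairs $(\varphi_{x}(l),p)$ with $l\in L_{1}$ and $p\in S(l)$. Their first entries make up $\Post_{1}(x)$ and their second entries make up $\Post_{2}(q)$, which gives (ii) and (iii).
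\end{proof}

Apart from $\eta/2\leq\varepsilon$, the conclusion was drawn only from the existence, for each $(x,q)\in R$, of sets $S(l)$ with
\begin{equation}\label{cover}
\Post_{2}(q)=\bigcup_{l}S(l),\qquad\emptyset\neq S(l)\subseteq\mathcal{B}_{\varepsilon}(\varphi_{x}(l)),
\end{equation}
where $l$ ranges over the labels of the sampled system. When the two lattices agree there is an even simpler choice of $S(l)$, and it gives a better inequality than (\ref{cond}).

\begin{theorem}\label{th:equal}
Let $\Sigma$ be $\delta$--GAS, and let $\varepsilon,\tau,\eta\in\R^{+}$ satisfy $\beta(\varepsilon,\tau)+\eta/2\leq\varepsilon$. Then $T_{\tau}(\Sigma)$ and $T_{\tau,\eta,\eta}(\Sigma)$ are $\varepsilon$--bisimilar, for every choice of the maps $\psi_{q}$.
\end{theorem}

\begin{proof}
We have $\Post_{2}(q)\subseteq\rnd{\varphi_{q}(L_{1})}{\eta}$ because $L_{2}(q)\subseteq L_{1}$. Equality holds because, for $\mu=\eta$, (\ref{psi}) says that $q\xrightarrow{\psi_{q}(y)}y$ for each $y$ in the larger set. By (\ref{GAS}), the points of $S(l):=\rnd{\varphi_{q}(l)}{\eta}$ lie within $\beta(\varepsilon,\tau)+\eta/2$ of $\varphi_{x}(l)$ for $(x,q)\in R$. So (\ref{cover}) holds.
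\end{proof}

It is also observed in \cite{PGT08} that a bounded state space leads to a finite model. Since the state space of $\Sigma$ is $\R^{n}$ by definition, we state this for a bounded invariant set.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:main} or of Theorem \ref{th:equal}, let $X\subseteq\R^{n}$ be bounded, with $\varphi_{x}(L_{1})\subseteq X$ for all $x\in X$. Then the restriction of $T_{\tau}(\Sigma)$ to $X$ is $\varepsilon$--bisimilar to a finite subsystem of the symbolic model.
\end{corollary}

\begin{proof}
Keep the finitely many states $q\in Q_{2}$ that are related by $R$ to a point of $X$, together with their labels $L_{2}(q)$. By (iii) and the invariance of $X$, their successors are also kept. For each such $q$ the set $\varphi_{q}(L_{1})$ lies within $\beta(\varepsilon,\tau)$ of $X$, so its rounding is finite, and hence so is $L_{2}(q)$. The required relation is $R\cap(X\times Q_{2})$.
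\end{proof}

Theorem \ref{th:equal} might suggest that some of the terms in (\ref{cond}) are artifacts of the proof. The next example shows that in general they are not.

\begin{example}\label{ex:sharp}
Let $\beta(r,s)=e^{-s}r$ and $a=e^{-\tau}$. Suppose that $\mu/\eta$ is irrational, that $\mu\leq a\eta$, and that (\ref{cond}) fails, that is, $(1-a)\varepsilon<\mu+\eta/2$. We construct a system satisfying (\ref{GAS}) with this $\beta$, and maps $\psi_{q}$, for which the conclusion of Theorem \ref{th:main} is false.

Since $\eta\Z+\mu\Z$ is dense in $\R$, there are $q^{*}\in\eta\Z$ and $w\in\mu\Z$ with
\[
(1-a)\varepsilon-\mu/2<q^{*}-w<\eta/2+\mu/2 .
\]
We can therefore pick $v<z$ in the open interval $]w-\mu/2,w+\mu/2[$ so that
\[
v<q^{*}-(1-a)\varepsilon,\qquad z>q^{*}-\eta/2 .
\]
Let $\Sigma$ be the scalar system $\dot{x}=-x+u$ with just two inputs $u_{1},u_{2}$, both constant. Then (\ref{GAS}) holds and $\varphi_{x}(u)=ax+(1-a)u$. Choose the inputs so that $\varphi_{q^{*}}(u_{1})=v$ and $\varphi_{q^{*}}(u_{2})=z$. The bound on $v$ then gives $u_{1}<q^{*}-\varepsilon$. The domain of $\psi_{q^{*}}$ is $\{w\}$, and we set $\psi_{q^{*}}(w)=u_{2}$. The other maps $\psi_{q}$ are arbitrary.

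For every state $q\geq q^{*}$ and every $l\in L_{2}(q)$ we have $\varphi_{q}(l)\geq z$. For $q=q^{*}$ this is the choice just made, and for $q\geq q^{*}+\eta$ it follows from $\varphi_{q}(l)\geq v+a\eta\geq v+\mu>z$. Every successor of $q$ is thus at least $z-\eta/2>q^{*}-\eta$, and hence at least $q^{*}$.

Now apply $u_{1}$ repeatedly from $x_{0}=q^{*}+\varepsilon$. The resulting states $x_{k}$ tend to $u_{1}<q^{*}-\varepsilon$. If the two systems were $\varepsilon$--bisimilar, the model would have a run $q_{0},q_{1},\dots$ with $|x_{k}-q_{k}|\leq\varepsilon$ for all $k$. Then $q_{0}\geq q^{*}$, so $q_{k}\geq q^{*}$ and $x_{k}\geq q^{*}-\varepsilon$ for all $k$, a contradiction.
\end{example}

\section{Digital control systems}

The second theorem of \cite{PGT08} concerns inputs that are held constant during each sampling period. In its setting, $U$ is a product of nondegenerate compact intervals and contains the origin, and each $u\in U$ is identified with a constant signal in $\mathcal{U}$. The sampled system $T_{\mathcal{U}_{\tau}}(\Sigma)$ has states $\R^{n}$, labels $U$ and transitions $x\xrightarrow{u}\varphi_{x}(u)$. Its symbolic model, which we denote by $T^{\mathrm{d}}_{\tau,\eta,\mu}(\Sigma)$, has:
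\begin{itemize}
\item states $[\R^{n}]_{\eta}$;
\item labels $[U]_{\mu}$;
\item transitions $q\xrightarrow{u}p$ for $u\in[U]_{\mu}$ and $p\in\rnd{\varphi_{q}(u)}{\eta}$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 5.1]{PGT08}}]
In this setting, let $\Sigma$ be $\delta$--ISS, and let $\varepsilon,\tau,\eta,\mu\in\R^{+}$ satisfy
\[
\beta(\varepsilon,\tau)+\gamma(\mu)+\eta/2\leq\varepsilon .
\]
Then $T_{\mathcal{U}_{\tau}}(\Sigma)$ and $T^{\mathrm{d}}_{\tau,\eta,\mu}(\Sigma)$ are $\varepsilon$--bisimilar.
\end{theorem}

Again every precision is attainable, since $\gamma(\mu)\to0$ as $\mu\to0$.

\begin{proof}
Obtain $\bar{u}$ from $u\in U$ by truncating each coordinate towards $0$ to a multiple of $\mu$. Then $\Vert u-\bar{u}\Vert\leq\mu$, and $u\mapsto\bar{u}$ maps $U$ onto $[U]_{\mu}$ because $U$ is a box containing the origin. Let $\Vert x-q\Vert\leq\varepsilon$ with $q\in[\R^{n}]_{\eta}$. The nonempty sets $S(u):=\rnd{\varphi_{q}(\bar{u})}{\eta}$ have union $\Post_{2}(q)$. By (\ref{ISS}), the points of $S(u)$ lie within $\beta(\varepsilon,\tau)+\gamma(\mu)+\eta/2\leq\varepsilon$ of $\varphi_{x}(u)$. So (\ref{cover}) holds, and $\eta/2\leq\varepsilon$ by hypothesis.
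\end{proof}

\section{Discussion}\label{sec:disc}

We return to the three groups of arguments listed in the introduction.

\textbf{Two simulations:}
The models, the relation $R$ and the error terms $\beta(\varepsilon,\tau)$, $\mu/2$, $\mu/2$ and $\eta/2$ all come from \cite{PGT08}. To prove (ii), the argument there selects in turn a point of the $\mu$--lattice, a label and a point of the $\eta$--lattice, and then adds up the errors. To prove (iii), it starts again from a symbolic transition, matches labels by a different rule and makes a second estimate. The proof of Theorem \ref{th:main} has one auxiliary object, read off from the definition of the model, and one estimate. It shows that the errors counted for (ii) already account for (iii), once all possible selections are kept. By Example \ref{ex:sharp}, no proof of the general statement can lower the sum of these errors.

The results of \cite{GPT10,BPD12} also check the two directions separately. They replace the norm by a Lyapunov function that satisfies an additional continuity assumption, and in exchange they allow any sampling time. We do not reprove those results.

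\textbf{Deterministic models:}
The closest precedent for our argument is the proof of \cite[Theorem 1]{Girard13}, and the idea of settling both directions by one estimate is found there. The model in that paper keeps all the finitely many modes of a switched system and uses a single--valued quantizer, so (ii) and (iii) are the same condition. In our terms, each $S(l)$ consists of the one successor carrying the label $l$. In the model of \cite{PGT08}, an input $l$ need not be a label at $q$ at all. Nor can one simply break the ties in the two roundings, since this may discard transitions for which (iii) must still be proved. Condition (\ref{cover}) extends the shortcut to this model: it needs neither common labels nor a deterministic model.

\textbf{Set--valued dynamics:}
That rounding approximates a set from both sides is recorded, in terms of the Hausdorff distance, in \cite[Lemma 4.3]{PT09}. Conditions (iii) and (ii) can be viewed as one--step analogues of shadowing and inverse shadowing, which Pilyugin and Rieger \cite{PR08} study for contractive set--valued systems. Working with whole successor sets is in the spirit of these papers. We use the explicit sets $S(l)$ rather than the Hausdorff distance because reachable sets need not be closed and equality is allowed in (\ref{cond}). A Hausdorff distance of at most $\varepsilon$ would then not, by itself, provide a matching point within $\varepsilon$.

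\end{document}
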